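\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\OBS}{\mathrm{OBS}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Feasibility Determination with Common Random Numbers:\\ A Sharp Entropy Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many simulation runs are needed to decide which of $k$ systems satisfy a probability constraint, for all thresholds in a range, to tolerance $\epsilon$ and with confidence $1-\alpha$. Existing procedures need order $k\log(k/\alpha)/\epsilon^2$ runs, and common random numbers (CRN) are generally regarded as no help. We show that with CRN the factor $k$ can essentially be replaced by the joint entropy of the outcomes of one replication. Given any code for the outcome vector, our procedure is valid under every joint distribution. If the code uses $L\ge1$ nats on average, with $L\le k$, the expected number of runs is at most a constant times
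\[
\log\frac{k}{\alpha}\left[\frac{L\,\log\big(e+\min\{L,\log(k/L)\}\big)}{\epsilon^2}+\frac{k}{\epsilon}\right].
\]
Without a code, the same leading term is attained as $\epsilon\to0$, with $L$ equal to one plus the entropy. For $\alpha\le 1/k$ and a fixed threshold range, we prove a matching worst-case lower bound over all adaptive procedures, at every entropy level and including the logarithmic factor in the numerator. The savings can be exponential even when all pairwise correlations are zero.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the classification of simulated systems as feasible or infeasible when the constraint is on the probability of an event. As an example, take $k$ inventory policies and a decision maker who wants to know, for each policy and for many values of $h$, whether the probability of a stockout during a year is at most $h$. The policies can be run on the same simulated demands, that is, with common random numbers (CRN). Their outcomes are then far from independent, and the results for a few policies may reveal most of the others. We ask how much simulation this can save.

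Feasibility determination is part of ranking and selection (R\&S). \citet{AK10} and \citet{BK10} treat fixed thresholds, and \citet{ZAKP22} introduce subjective constraints, which have many thresholds. \citet{KAKZ26} give a statistically valid procedure, $\mathcal{BRF}$, for subjective constraints on probabilities under an odds-ratio indifference zone (IZ). The last two papers advise against CRN because systems are compared with thresholds and not with each other, and the experiments of \citet{KAKZ26} show no gain from it. Indeed, $\mathcal{BRF}$ judges each system from its own observations. When the systems lie near a threshold, it takes order $k\log(k/\alpha)/\epsilon^2$ observations whatever the dependence, where $\epsilon$ is the width of the IZ and $1-\alpha$ is the confidence level.

We show that this cost is not intrinsic. What governs the cost is how well the vector of all $k$ outcomes of one replication can be compressed. Our contributions are as follows.
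\begin{enumerate}
\item[(i)] We turn any code for the outcome vector into a feasibility procedure that is valid whether or not the code fits. In the leading term of its cost, $k$ is replaced by the mean code length times a factor of order at most $\log\log k$ (Theorem~\ref{thm:upper}).
\item[(ii)] Without a code, the leading term is controlled by the joint entropy $H$ of the outcomes. In particular, $k$ is replaced by $O(1+H\log(e+H))$ however many systems there are (Corollary~\ref{cor:nocode}).
\item[(iii)] We prove a matching lower bound for all adaptive procedures, even with a single threshold (Theorem~\ref{thm:lower}). For $\alpha\le1/k$, this determines the worst-case cost at every entropy level up to a constant factor (Corollary~\ref{cor:sharp}). Entropy alone is not the answer: the extra logarithmic factor is necessary.
\end{enumerate}

Earlier uses of CRN rest on second moments or on smoothness. Selection procedures exploit the variances of differences \citep{NM95,FHCX07}. The closest sampling model is that of \citet{SBV23}, who identify the best arm of a bandit while querying subsets of dependent arms and adapting to the covariance. Linear estimators that observe different subsets on different units appear in survey design \citep{CS09} and in multifidelity simulation \citep{SU20}, and multilevel Monte Carlo estimates a smoothly parametrized family of means \citep{Hei01}. Thresholding bandits \citep{LGC16} have independent samples. Our bound needs neither correlation nor smoothness, and we know of no earlier bound of this kind in terms of entropy.

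Several of our tools are borrowed. Unbiased estimation by random truncation is due to \citet{McL11} and \citet{RG15}. Prediction by weighted majority is from \citet{LW94}, and testing a prediction at random points is from \citet{Ang88}. Querying uncertain points first saves a logarithmic factor in exact learning \citep{Heg95}, and the effect of conditioning on few coordinates is bounded through entropy by \citet{RT12}. We also use geometric resampling \citep{NB13} and multiplicative weights \citep{FS97}. The lower bound uses the standard change of measure \citep{KCG16}, random polynomials \citep{Jof74}, and a moment version of the level-one inequality \citep{Tal96}.

Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:procedure} describes the procedure. Section~\ref{sec:validity} proves its validity and bounds its cost. Section~\ref{sec:lower} proves the lower bound. Examples and conclusions are in Sections~\ref{sec:examples} and~\ref{sec:conclusion}.

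\section{Problem, Notation, and Correct Decision}
\label{sec:problem}

\subsection{Problem and Notation}

Let $\Gamma=\{1,\ldots,k\}$, where $k\ge2$. Let $Y_{in}\in\{0,1\}$ be the outcome of system $i$ when it is run on the random numbers of replication $n$, and let $p_i=\E[Y_{in}]$.

\begin{assumption}
The vectors $Y_n=(Y_{1n},\ldots,Y_{kn})$, $n=1,2,\ldots$, are independent with a common unknown law $P$ on $\{0,1\}^k$.
\end{assumption}

A procedure repeatedly chooses a pair $(i,n)$ and observes $Y_{in}$. It may randomize, use all earlier observations, and return to earlier replications. Its cost $\OBS$ is the number of distinct pairs observed. Independent sampling is the special case in which no replication is used twice. We count observations only, not computation.

Logarithms are natural, and $H(P)=\sum_yP(y)\log(1/P(y))$. A \emph{code} is a strictly positive probability mass function $Q$ on $\{0,1\}^k$. We write
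\[
L(y)=\log\frac1{Q(y)},\qquad \bar L=\min\big\{k,\;1+\E_P[L(Y)]\big\}.
\]
The decision maker supplies $Q$ but need not know $\bar L$. Any mass function can be made positive by averaging it with the uniform one, which adds at most $\log2$ to each length.

For $1\le x\le k$, define
\[
m(x)=\min\{x,\log(k/x)\},\qquad F(x)=x\log\big(e+m(x)\big).
\]
Then $F(x)\ge x$ and $F(k)=k$. For $b,x\in[1,k]$,
\begin{equation}\label{eq:F}
F(b)\le4F(x)\quad\text{whenever }b\le2x.
\end{equation}
This follows from $m(b)\le2m(x)$ if $x\le b\le2x$. If $b<x$, then $m(b)\le m(x)+\log(x/b)$, so $F(b)\le F(x)+b\log(x/b)\le2F(x)$.

\subsection{Correct Decision}

We use the IZ of \citet{KAKZ26}, with odds ratio $\theta>1$. For a threshold $h$, system $i$ is \emph{desirable} if $h(1-p_i)\ge\theta p_i(1-h)$, and \emph{unacceptable} if $p_i(1-h)\ge\theta h(1-p_i)$. A decision is correct if a desirable system is declared feasible and an unacceptable one infeasible. In the remaining case either decision is correct.

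Fix $h_0\in(0,1/2]$. The probability of correct decision, PCD, is the probability that the decisions are correct for all systems and all $h\in[h_0,1-h_0]$ at once. A procedure is \emph{valid} if ${\rm PCD}\ge1-\alpha$ under every $P$. Put
\[
\epsilon=(1-1/\theta)\,h_0(1-h_0).
\]
For a desirable system,
\[
h-p_i=h(1-p_i)-p_i(1-h)\ge(1-1/\theta)h(1-p_i)\ge\epsilon,
\]
and symmetrically $p_i-h\ge\epsilon$ for an unacceptable one. Hence, if
\begin{equation}\label{eq:accuracy}
\max_{i\in\Gamma}|\hat p_i-p_i|<\epsilon,
\end{equation}
then declaring $i$ feasible exactly when $\hat p_i\le h$ is correct for every threshold. This includes thresholds chosen after seeing earlier decisions.

\begin{remark}
With $s$ constraints, treat each system--constraint pair as a coordinate. One run reveals at least the requested coordinate, so our upper bounds hold with $ks$ in place of $k$.
\end{remark}

\section{Procedure}
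\label{sec:procedure}

We first give a routine that estimates the whole outcome vector of one replication without bias while observing little of it. We then use it to build the coded feasibility procedure $\mathcal{CF}$.

\subsection{Reconstructing One Replication}

The routine acts on one outcome vector $y$. Its parameters are a distribution $\pi$ on $\Gamma$ and a budget $b\in[1,k]$. At any moment, condition $Q$ on the entries of $y$ observed so far, and let $q_i\le1/2$ be the conditional probability of the less likely value of entry $i$.

The routine keeps a prediction of $y$ and a weight $W$. It usually quits early, and the weight compensates for quitting. Before it tests a prediction, it observes every entry that is too uncertain for the current weight. An error found at a large weight is therefore very surprising under $Q$, and a vector with a short code cannot produce many such errors.

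\begin{algorithm}[ht]
\caption{Reconstruction routine $\mathcal R(\pi,b)$}\label{alg:R}
\small
[{\bf Setup}:] Set $A=\min\{k/b,1/\epsilon\}$, $W=1$, and $\hat y=0\in\mathbb R^k$.

\smallskip
While $0<W<A$, perform the following round.
\begin{enumerate}
\item[] [{\bf Repair}:] While some $i$ has $q_i>1/(2\min\{W,e^b\})$, observe the first such $y_i$.
\item[] [{\bf Prediction}:] Let $f\in\{0,1\}^k$ list the more likely values, with ties set to 0. Keep $f$ fixed for the rest of the round. A \emph{check} draws a fresh $i\sim\pi$ and observes $y_i$. It is a \emph{mistake} if $y_i\ne f_i$.
\item[] [{\bf Light round}, if $W<e^b$:] Let $W^+=W+\log(2W)/b$. With probability $W/W^+$, set $W'=W^+$ and make one check. Otherwise set $W'=0$.
\item[] [{\bf Heavy round}, if $W\ge e^b$:] Let $M=\lceil A/W\rceil$. A \emph{batch} consists of $\lceil W\rceil$ checks.
\begin{itemize}
\item Run one batch. If it has no mistake, set $T=0$. Otherwise run further batches until one has a mistake or $M$ have been run, and let $T$ be the number of these further batches.
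\item Independently, with probability $1/M$, run $M$ more batches. Set $Z=1$ if they are run and contain no mistake, and $Z=0$ otherwise.
\item Set $W'=W(T+MZ)$.
\end{itemize}
\item[] [{\bf Update}:] Replace $\hat y$ by $\hat y-(W'-W)f$, and $W$ by $W'$.
\end{enumerate}
[{\bf Output}:] If $W>0$, observe all of $y$ and add $Wy$ to $\hat y$. Return $\hat y$.
\end{algorithm}

Light rounds raise the weight gradually. Heavy rounds jump directly to the scale at which the prediction is wrong, so they do not pay for scales that contain no errors. Define
\[
\sigma_i^2(y;\pi,b)=\E\big[(\hat y_i-y_i)^2\big],
\]
where the expectation is over the routine's own randomization. Once $y$ is known, this number can be computed without further simulation.

\subsection{The Feasibility Procedure}

The routine controls only the $\pi$-average of the variances, whereas \eqref{eq:accuracy} concerns every system. Algorithm~\ref{alg:CF} therefore begins with a few complete replications. It uses them to shift $\pi$ toward poorly estimated systems and to certify a bound on all the variances. Because of this certification, validity does not depend on $Q$.

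\begin{algorithm}[ht]
\caption{Procedure Coded Feasibility, $\mathcal{CF}$}\label{alg:CF}
\small
[{\bf Setup}:] Let $\mathcal B$ consist of $k$ and the numbers $1,2,4,\ldots$ below $k$. Set $u=\log(2k^2/\alpha)$, $n_0=\lceil4u/\epsilon\rceil$, $\kappa=\epsilon n_0/4$, and $n_1=\lceil160/\epsilon^2\rceil$. Let $n_2$ be the smallest odd integer that is at least $8\log(2k/\alpha)$.

\smallskip
[{\bf Calibration}:] Observe $Y_1,\ldots,Y_{n_0}$ completely. For each $b\in\mathcal B$, let $\pi^{b,1}$ be uniform and, for $n=1,\ldots,n_0$, set
\[
g_i^{b,n}=\tfrac{\epsilon}{4}\,\sigma_i^2(Y_n;\pi^{b,n},b),\qquad \pi_i^{b,n+1}\propto\pi_i^{b,n}\exp(g_i^{b,n}).
\]
Say that $b$ \emph{passes} if $\max_i\sum_ng_i^{b,n}\le24\kappa$. Let $\hat b$ be the smallest budget that passes.

\smallskip
[{\bf Estimation}:] On each of $n_1n_2$ new replications, draw $n$ uniformly from $\{1,\ldots,n_0\}$ and run $\mathcal R(\pi^{\hat b,n},\hat b)$. Average the outputs in $n_2$ groups of size $n_1$. Let $\hat p$ be the coordinatewise median of the averages.

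\smallskip
[{\bf Feasibility Check}:] Declare system $i$ feasible for threshold $h$ if and only if $\hat p_i\le h$.
\end{algorithm}

For $b=k$ we have $A=1$ and $\hat y=y$, so some budget always passes.

\section{Statistical Validity and Efficiency}
\label{sec:validity}

Section~\ref{sec:single} analyzes one replication, and Section~\ref{sec:multiple} analyzes the whole procedure.

\subsection{Single Replication}
\label{sec:single}

\begin{lemma}\label{lem:R}
For every $y\in\{0,1\}^k$, every $\pi$, and every $b\in[1,k]$, routine $\mathcal R(\pi,b)$ has the following properties.
\begin{enumerate}
\item[(a)] $\E[\hat y]=y$, and $\sigma_i^2(y;\pi,b)\le4/\epsilon$ for all $i$.
\item[(b)] $\sum_i\pi_i\sigma_i^2(y;\pi,b)\le3+4L(y)/b$.
\item[(c)] The expected number of observations is at most $8L(y)+14F(b)+k\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Number the rounds $t=0,1,\ldots$. Let $W_t$ and $f_t$ be the weight and prediction in round $t$, and let $\mathcal F_t$ be the history through its prediction step. After the last round, freeze the history and the weight, whose final value is $W_\infty$. Put $\Delta_t=W_{t+1}-W_t$ and $d_t=\sum_i\pi_i\I(f_{ti}\ne y_i)$.

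\emph{A potential.} Let $\Psi$ be minus the logarithm of the $Q$-probability of the entries observed so far. It starts at 0, never decreases, and never exceeds $L(y)$. A repair observation raises $\Psi$ by at least $-\log(1-q_i)\ge q_i>1/(2W_t)$. After the repair step all $q_i$ are at most $1/(2\min\{W_t,e^b\})$. So if the checks of round $t$ include a mistake, they raise $\Psi$ by at least $\log(2\min\{W_t,e^b\})$.

If a heavy round is not the last round, then $Z=0$ and $T\ge1$. Such a round contains a mistake, and it is followed by another heavy round. Hence
\begin{equation}\label{eq:heavycount}
\text{the number of heavy rounds is at most }1+L(y)/b.
\end{equation}
Each light round that is not the last raises $W$ by at least $(\log2)/b$. The total number of rounds is therefore bounded.

\emph{The weight is a martingale.} In a light round, $\E[\Delta_t\mid\mathcal F_t]=0$ and
\begin{equation}\label{eq:light}
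\E[\Delta_t^2\mid\mathcal F_t]=W_t\log(2W_t)/b.
\end{equation}
In a heavy round, a batch has a mistake with probability $s=1-(1-d_t)^{\lceil W_t\rceil}$. Then $\E[T\mid\mathcal F_t]=1-(1-s)^M$ and $\E[MZ\mid\mathcal F_t]=(1-s)^M$, so again $\E[\Delta_t\mid\mathcal F_t]=0$. The expected number of batches is at most 3, so the expected number of checks is at most $6W_t$.

Suppose that $d_t>0$ in a heavy round. Given $\mathcal F_t$, the variable $T$ is the product of a Bernoulli$(s)$ variable and an independent truncated geometric variable. The latter has mean at most $1/s$ and variance at most $(1-s)/s^2$. Thus
\[
\Var(T\mid\mathcal F_t)\le\frac{2(1-s)}{s}\le\frac{2}{W_td_t},\qquad
\Var(MZ\mid\mathcal F_t)\le Me^{-MW_td_t}\le\frac1{W_td_t}.
\]
Since $T$ and $Z$ are conditionally independent, every heavy round satisfies
\begin{equation}\label{eq:heavy}
d_t\,\E[\Delta_t^2\mid\mathcal F_t]\le3W_t.
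\end{equation}

A light round at most doubles the weight, and a heavy round gives $W'\le2MW<4A$. So $W_t$ is a martingale with mean 1 and values in $[0,4A]$. If $V_t\ge0$ is $\mathcal F_t$-measurable and $\sum_tV_t\le v$ surely, then
\begin{equation}\label{eq:tilt}
\E\Big[\sum_tW_tV_t\Big]=\E\Big[W_\infty\sum_tV_t\Big]\le v.
\end{equation}
In particular, \eqref{eq:heavycount} gives $\E[\sum_{t\text{ heavy}}W_t]\le1+L(y)/b$.

\emph{Part (a).} By construction,
\[
\hat y-y=(W_\infty-1)y-\sum_t\Delta_tf_t=\sum_t\Delta_t(y-f_t).
\]
This is a martingale transform. Hence $\E[\hat y]=y$ and
\[
\sigma_i^2=\E\Big[\sum_t\Delta_t^2\,\I(f_{ti}\ne y_i)\Big]\le\E[W_\infty^2]\le4A\le4/\epsilon.
\]

\emph{Part (b).} We have $\sum_i\pi_i\sigma_i^2=\E[\sum_td_t\Delta_t^2]$. By \eqref{eq:heavy}, the heavy rounds contribute at most $3+3L(y)/b$. Let $V_{t+1}$ be the increase of $\Psi$ caused by the check in a light round $t$, and zero if there is no such check. In a light round,
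\[
\E[W_{t+1}V_{t+1}\mid\mathcal F_t]\ge W_td_t\log(2W_t)=b\,d_t\,\E[\Delta_t^2\mid\mathcal F_t]
\]
by \eqref{eq:light}. So the light rounds contribute at most $L(y)/b$, by \eqref{eq:tilt}.

\emph{Part (c).} The number of repair observations in round $t$ is at most $2W_t$ times the increase of $\Psi$ that they cause. By \eqref{eq:tilt}, their expected total is at most $2L(y)$. Heavy rounds make at most $6+6L(y)/b$ checks on average. The output step observes all of $y$ with probability at most $1/A$, which costs at most $k/A\le b+k\epsilon$ on average.

It remains to count the checks in light rounds. Let $w_0=1$ and $w_{t+1}=w_t+\log(2w_t)/b$, and put $B=\min\{A,e^b\}$. A light round $t$ occurs only if $w_t<B$, and then with probability $1/w_t$. For $w\in[w_t,w_{t+1}]$ we have $w\le2w_t$, so $w\log(2w)\le4w_t\log(2w_t)$. Therefore
\[
\sum_{t:\,w_t<B}\frac1{w_t}=\sum_{t:\,w_t<B}\frac{b(w_{t+1}-w_t)}{w_t\log(2w_t)}
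\le4b\int_1^{2B}\frac{dw}{w\log(2w)}=4b\log\log_2(4B)\le7F(b),
\]
where the last step uses $\log B\le m(b)$. Adding the four contributions and using $F(b)\ge b\ge1$ proves (c).
\end{proof}

\subsection{Multiple Replications}
\label{sec:multiple}

In the next lemma, $\E_P$ averages over a fresh vector $Y\sim P$, with the calibration data held fixed.

\begin{lemma}\label{lem:cal}
Under every $P$, the calibration step has the following properties.
\begin{enumerate}
\item[(a)] With probability at least $1-\alpha/2$, we have $n_0^{-1}\sum_{n}\E_P[\sigma_i^2(Y;\pi^{\hat b,n},\hat b)]\le39.6$ for all $i$.
\item[(b)] Each $b\in\mathcal B$ with $b\ge\E_P[L(Y)]$ passes with probability at least $1-1/k^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X_1,\ldots,X_{n_0}\in[0,1]$ be adapted, with conditional means $\bar X_n$. On $[0,1]$ we have $e^x\le1+(e-1)x$ and $e^{-x}\le1-(1-1/e)x$. Markov's inequality then shows that each of
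\begin{equation}\label{eq:chernoff}
(1-1/e)\sum_n\bar X_n\le\sum_nX_n+u,\qquad \sum_nX_n\le(e-1)\sum_n\bar X_n+u
\end{equation}
fails with probability at most $e^{-u}=\alpha/(2k^2)$. Note that $u\le\kappa$, and that $g_i^{b,n}\in[0,1]$ by Lemma~\ref{lem:R}(a).

For (a), apply the first inequality to $X_n=g_i^{b,n}$ for each of the at most $k^2$ pairs $(b,i)$. When all these inequalities hold, every passing $b$ has $\sum_n\bar X_n\le25\kappa/(1-1/e)\le39.6\kappa$. Dividing by $\kappa$ gives (a).

For (b), take $X_n=\sum_i\pi_i^{b,n}g_i^{b,n}$. Lemma~\ref{lem:R}(b) gives $\bar X_n\le7\epsilon/4$. By the second inequality in \eqref{eq:chernoff}, $\sum_nX_n\le13.1\kappa$ with the required probability. The update rule for $\pi^{b,n}$ gives
\[
\sum_i\exp\Big(\sum_ng_i^{b,n}\Big)=k\prod_n\sum_i\pi_i^{b,n}e^{g_i^{b,n}}\le k\exp\Big((e-1)\sum_nX_n\Big).
\]
Hence $\max_i\sum_ng_i^{b,n}\le\log k+13.1(e-1)\kappa\le24\kappa$.
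\end{proof}

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, for every code $Q$ and every law $P$, procedure $\mathcal{CF}$ satisfies ${\rm PCD}\ge1-\alpha$ and
\[
\E_P[\OBS]\le C\log\frac k\alpha\left[\frac{F(\bar L)}{\epsilon^2}+\frac k\epsilon\right].
\]
\end{theorem}

\begin{proof}
Condition on calibration data for which the event in Lemma~\ref{lem:cal}(a) holds. The outputs of the estimation step are independent and identically distributed with mean $(p_1,\ldots,p_k)$. Each coordinate has variance at most $39.6+1/4<40$. By Chebyshev's inequality, a group average misses $p_i$ by $\epsilon$ or more with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-n_2/8}\le\alpha/(2k)$. Thus \eqref{eq:accuracy} holds with unconditional probability at least $1-\alpha$.

Calibration costs $kn_0$ observations, and a call of $\mathcal R$ never costs more than $k$. If $\bar L=k$, this already proves the bound.

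If $\bar L<k$, then $\mathcal B$ contains a budget in $[\bar L,2\bar L]$. By Lemma~\ref{lem:cal}(b), $\hat b\le2\bar L$ except with probability $1/k^2$. By Lemma~\ref{lem:R}(c) and \eqref{eq:F}, the expected cost of one call is at most
\[
8\bar L+56F(\bar L)+k\epsilon+1/k\le65F(\bar L)+k\epsilon.
\]
Multiplying by $n_1n_2$ and adding $kn_0$ completes the proof.
\end{proof}

A decision maker who has no code can learn one. Observe $n=\lceil1/\epsilon\rceil$ additional complete replications, let $Q$ be the average of their empirical law and the uniform law, and then run $\mathcal{CF}$.

\begin{corollary}\label{cor:nocode}
This procedure is valid. There is a universal constant $C$ such that, if $P$ has $S$ support points, then
\[
\E_P[\OBS]\le C\log\frac k\alpha\;\log(e+\log k)\left[\frac{1+H(P)}{\epsilon^2}+\frac{kS}{\epsilon}\right].
\]
Moreover, for every $P$,
\[
\limsup_{\theta\downarrow1}\;\epsilon^2\,\E_P[\OBS]\le C\log\frac k\alpha\;F\big(\min\{k,1+H(P)\}\big).
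\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} applies conditionally on $Q$, which gives validity. Suppose that $y$ appears $X$ times in the $n$ replications. Then $L(y)\le\log(4n/(X+1))+k\,\I(X=0)$. Since $\E[1/(X+1)]\le1/(nP(y))$, Jensen's inequality gives
\[
\E[L(y)]\le\log(4/P(y))+k(1-P(y))^n.
\]
Averaging over $y\sim P$ yields $\E[\bar L]\le3+H(P)+kS\epsilon$. The first bound follows from $F(x)\le x\log(e+\log k)$.

As $n\to\infty$, the law of large numbers shows that $\bar L\le2\min\{k,1+H(P)\}$ with probability tending to 1. The second bound follows from \eqref{eq:F} and the boundedness of $F$.
\end{proof}

\section{Lower Bound}
\label{sec:lower}

We now show that no procedure does better, even for the single threshold $h=1/2$. Let $1<\theta\le3/2$, $\delta=\log\theta$, and $0<\beta\le1/4$. Call a procedure \emph{$\beta$-accurate} if, under every law and for each system, it stops with a correct decision for this threshold with probability at least $1-\beta$.

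In our hard laws every $p_i$ equals $1/(1+\theta)$, so every system is desirable. Suppose that a law $P'$ has $p_i'\ge\theta/(1+\theta)$ for some $i$. Let $\KL(P,P')$ be the Kullback--Leibler divergence between the laws of any record from which the decisions can be read. Data processing, applied to the event that $i$ is declared feasible, gives
\begin{equation}\label{eq:kl}
\KL(P,P')\ge(1-2\beta)\log\frac{1-\beta}{\beta}\ge\frac13\log\frac1\beta.
\end{equation}
We may assume that $\E_P[\OBS]<\infty$.

The construction superposes rare patterns at many scales. Each pattern reveals almost nothing until a certain number of systems have been observed on the same replication. These numbers grow geometrically, so the costs of the scales add up.

\subsection{Single Scale}

Let $j\ge3$, and let $t$ be an even integer with $2j\le t\le2^j$. Put
\[
\lambda=4^{-j},\qquad K=2^{12j},\qquad r=t\,4^{j-3}.
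\]
Mark a fixed set of $\lambda K$ elements of the field $\mathbb F_K$, and let $G$ be a uniformly random polynomial over $\mathbb F_K$ of degree less than $t$. For $z\in\mathbb F_K$, put $c_z=\I(G(z)\text{ is marked})$ and $\xi_z=c_z-\lambda$. Any $t$ of the bits $c_z$ are independent Bernoulli$(\lambda)$ variables.

\begin{lemma}\label{lem:scale}
Consider a deterministic decision tree that queries distinct bits $c_z$. Let $D$ be the number of queries it makes, and let $\mu_z$ be the conditional mean of $\xi_z$ given the leaf reached. Then
\[
\frac r{\lambda K}\sum_z\E[\mu_z^2]\le3r\Pr(D>r)+2\cdot4^{-j}.
\]
\end{lemma}

\begin{proof}
Let $v$ be a unit vector. The $t$th moment of $\sum_zv_z\xi_z$ is the same as for fully independent bits. Integrating Hoeffding's tail bound gives
\begin{equation}\label{eq:moment}
\E\Big[\Big(\sum_zv_z\xi_z\Big)^t\Big]\le2\,(t/2)!\;2^{-t/2}\le t^{t/2}.
\end{equation}
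We split the leaves into three classes.

\emph{Depth at most $r$, with fewer than $t$ ones.} Padding the answers with zeros shows that there are at most $N=(er/t)^t\le4^{jt}$ such leaves. For a leaf $E$, apply \eqref{eq:moment} and H\"older's inequality with $v$ parallel to $\E[\xi\mid E]$. This gives $\|\E[\xi\mid E]\|^2\le t\Pr(E)^{-2/t}$. The class therefore contributes at most
\[
t\sum_E\Pr(E)^{1-2/t}\le tN^{2/t}\le t\,16^j
\]
to $\sum_z\E[\mu_z^2]$.

\emph{Depth at most $r$, with at least $t$ ones.} The positions of the first $t$ ones in the answer sequence determine $t$ distinct bits that must all equal 1. So the class has probability at most $\binom rt\lambda^t\le(e/64)^t\le16^{-t}$. It contributes at most $K16^{-t}$.

\emph{Depth greater than $r$.} By Jensen's inequality, this class contributes at most $\E[\I(D>r)\sum_z\xi_z^2]$. By \eqref{eq:moment} with constant $v$,
\[
\Pr\Big(\sum_zc_z>2\lambda K\Big)\le\big(t/(\lambda^2K)\big)^{t/2}\le16^{-t}.
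\]
Outside this event, $\sum_z\xi_z^2\le3\lambda K$. The contribution is at most $3\lambda K\Pr(D>r)+K16^{-t}$.

Add the three bounds and multiply by $r/(\lambda K)$. Since $r\le8^j$ and $2j\le t\le2^j$, the terms not involving $D$ total at most $4^{-j}+2\cdot8^{-j}\le2\cdot4^{-j}$.
\end{proof}

\subsection{Multiple Scales}

Let $J$ be an integer larger than a suitable universal constant. Let $j$ range over the integers in $[\sqrt J,J]$, and put
\[
t_j=2\lceil J^3/j^2\rceil,\qquad S_J=\sum_j\frac1j.
\]
Define $\lambda_j,K_j,r_j$ from $j$ and $t_j$ as above. For large $J$ we have $j\ge3$, $2j\le t_j\le2^j$, $r_{j+1}\ge2r_j$, and $\frac14\log J\le S_J\le\log J$.

A \emph{block} has $K_J=2^{12J}$ systems. For each $j$, fix a map $i\mapsto z_j(i)\in\mathbb F_{K_j}$ whose fibers all have the same size. One replication consists of independent random polynomials $G_j$, with bits $c_{j,z}$, and an independent bit $c_0$. The outcomes are
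\[
Y_i=\max\Big\{c_0,\;\max_jc_{j,z_j(i)}\Big\}.
\]
Since $\prod_j(1-\lambda_j)\ge2/3$, we can choose the law of $c_0$ so that every $p_i$ equals $1/(1+\theta)$. The entropy of the block is at most
\begin{equation}\label{eq:blockentropy}
\log2+\sum_jt_j\log K_j\le35J^3S_J.
\end{equation}

\begin{lemma}\label{lem:block}
Suppose that under $P$ some of the systems form a block that is independent of the other systems. Let $N$ be the number of observations that a $\beta$-accurate procedure takes from the block. Then
\[
\E_P[N]\ge\frac{J^3S_J^2}{672\,\delta^2}\log\frac1\beta.
\]
\end{lemma}

\begin{proof}
Put $R=\sum_j\sqrt{\lambda_jr_j}$ and $a_j=\delta\sqrt{\lambda_jr_j}/R$. Then $R^2\ge J^3S_J^2/32$ and $\sum_ja_j=\delta\le1/2$.

For a system $i$ in the block, define $P^{(i)}$ by giving each $G_j$ the density $1+a_j\xi_{j,z_j(i)}/\lambda_j$ with respect to the uniform law. Everything else is unchanged. This multiplies $\Pr(Y_i=0)$ by $\prod_j(1-a_j)\le1/\theta$. So $i$ is unacceptable under $P^{(i)}$, and \eqref{eq:kl} applies.

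Let the record contain the procedure's randomization and all outcomes outside the block, which have the same law under $P$ and $P^{(i)}$. For every observation of a system $i'$ in the block, let it also contain the bits $c_0$ and $c_{j,z_j(i')}$ of that replication. Let $N_n$ be the number of observations from the block on replication $n$. Let $E_{jn}$ be the set of polynomials consistent with the recorded bits of scale $j$ on replication $n$, and let $\mu_{jn,z}$ be the average of $\xi_{j,z}$ over $E_{jn}$.

Given the randomization and the outside outcomes, the set of inputs producing a given record is a product set. Its factors for the polynomials are the sets $E_{jn}$. The likelihood ratio of $P^{(i)}$ to $P$ is therefore
\[
\prod_{n,j}\big(1+a_j\mu_{jn,z_j(i)}/\lambda_j\big).
\]

Fix $(j,n)$ and condition on all randomness except $G_j$ of replication $n$. The procedure then acts on the bits of this polynomial as a decision tree. Its leaves are the possible sets $E_{jn}$, and it makes at most $N_n$ distinct queries. Whether $N_n\ge1$ is determined by the conditioning. Hence $\E_P[\mu_{jn,z}]=0$, and Lemma~\ref{lem:scale} gives
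\begin{equation}\label{eq:perseed}
\frac{r_j}{\lambda_jK_j}\sum_z\E_P[\mu_{jn,z}^2]\le3r_j\Pr(N_n>r_j)+2\cdot4^{-j}\Pr(N_n\ge1).
\end{equation}

We have $-\log(1+v)\le-v+v^2$ for $v\ge-1/2$, and $a_j\mu_{jn,z}/\lambda_j\ge-a_j\ge-1/2$. The logarithms of the factors are uniformly bounded and vanish when $N_n=0$, so we may take expectations term by term. This gives
\[
\KL(P,P^{(i)})\le\sum_{n,j}\frac{a_j^2}{\lambda_j^2}\,\E_P\big[\mu_{jn,z_j(i)}^2\big]
=\frac{\delta^2}{R^2}\sum_{n,j}\frac{r_j}{\lambda_j}\,\E_P\big[\mu_{jn,z_j(i)}^2\big].
\]
Average over $i$ in the block, and use \eqref{eq:kl} and \eqref{eq:perseed}. The geometric growth of $r_j$ gives $\sum_jr_j\I(N_n>r_j)\le2N_n$, so
\[
\frac13\log\frac1\beta\le\frac{\delta^2}{R^2}\sum_n\big(6\,\E_P[N_n]+\Pr(N_n\ge1)\big)\le\frac{7\delta^2}{R^2}\,\E_P[N].\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. For every $k\ge2$, $x\in[1,k]$, and $\theta\in(1,3/2]$, there is a law $P$ with $H(P)\le x$ such that, for all $\beta\le1/4$, every $\beta$-accurate procedure satisfies
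\[
\E_P[\OBS]\ge c\log\frac1\beta\left[\frac{F(x)}{\delta^2}+\frac k\delta\right].
\]
\end{theorem}

\begin{proof}
We first construct $P$ and obtain the first term. Let $m_0$ be a large universal constant. In both cases below, any systems left over are copies of the first system, and observations of a copy are counted as observations of the original.

\emph{Case 1: $m(x)\le m_0$.} Take $\lfloor x\rfloor$ independent systems with $p_i=1/(1+\theta)$. Then $H(P)\le x$. Changing one of these probabilities to $\theta/(1+\theta)$ creates a divergence of at most $\delta\tanh(\delta/2)\le\delta^2/2$ per observation of that system. By \eqref{eq:kl}, each of them needs at least $2\log(1/\beta)/(3\delta^2)$ observations on average. This suffices because $F(x)\le x\log(e+m_0)$.

\emph{Case 2: $m(x)>m_0$.} Put $J=\lfloor m(x)^{1/5}\rfloor$. For large $m_0$, we have $35J^3S_J\le m(x)\le x$ and $2^{12J}\le e^{m(x)}\le k/x$. So there is room for $\lfloor x/(35J^3S_J)\rfloor\ge1$ independent blocks, and \eqref{eq:blockentropy} gives $H(P)\le x$. Summing Lemma~\ref{lem:block} over the blocks yields
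\[
\E_P[\OBS]\ge\frac{xS_J}{70\cdot672\,\delta^2}\log\frac1\beta.
\]
Since $S_J\ge\frac14\log J$, the product $xS_J$ is at least a constant times $F(x)$.

For the second term, fix any of the $k$ systems, say $i$. Obtain $P'$ from $P$ by overwriting $Y_i$ with 1 with probability $1-1/\theta$, independently of everything else. Then $p_i'=\theta/(1+\theta)$. Given the procedure's randomization, a sequence of observations that includes $N_i$ from system $i$ is at least $\theta^{-N_i}$ times as likely under $P'$ as under $P$. Hence $\KL(P,P')\le\delta\,\E_P[N_i]$. Now \eqref{eq:kl} and summation over $i$ give $\E_P[\OBS]\ge k\log(1/\beta)/(3\delta)$. Averaging the two lower bounds proves the theorem.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $\theta\le3/2$, $\alpha\le\min\{1/4,1/k\}$, and $1\le x\le k$. Up to constant factors that depend only on $h_0$,
\[
\sup_{P:\,H(P)\le x}\;\inf_{\text{\rm valid procedures}}\E_P[\OBS]\;\asymp\;\log\frac1\alpha\left[\frac{x\log\big(e+\min\{x,\log(k/x)\}\big)}{\epsilon^2}+\frac k\epsilon\right].
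\]
\end{corollary}

\begin{proof}
A valid procedure is $\alpha$-accurate, and $\delta\asymp\epsilon$, so Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, let $Q$ be the average of $P$ and the uniform law. Then $\bar L\le3x$, and $F(\bar L)\le16F(x)$ by \eqref{eq:F}. Apply Theorem~\ref{thm:upper} with $\log(k/\alpha)\le2\log(1/\alpha)$.
\end{proof}

\begin{remark}
Under CRN, \citet{KAKZ26} allot error probability $\alpha/k$ to each system. For procedures that do so, Theorem~\ref{thm:lower} applies with $\beta=\alpha/k$ and matches Theorem~\ref{thm:upper} for every $\alpha\le1/2$.
\end{remark}

\section{Examples}
\label{sec:examples}

A procedure that uses independent sampling behaves in the same way under $P$ as under the product of its marginals. By Case~1 of Theorem~\ref{thm:lower} with $x=k$, it needs order at least $k\log(1/\alpha)/\delta^2$ observations when the systems lie at the edge of the IZ. In the examples below, CRN replaces this factor $k$ by much less.

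\paragraph{Ordered systems.} Suppose that the systems are listed in some order, and that on average $\rho$ neighboring pairs disagree in a replication. Let $Q$ be the Markov chain that starts from a fair bit and switches with probability $1/k$. Then $\bar L\le3+\rho\log k$. The decision maker need not know $\rho$, and the probabilities $q_i$ are easy to compute. For stockouts under base-stock policies ordered by level, $\rho\le1$.

\paragraph{Uncorrelated systems.} Let $k=2^d-1$, and let the outcomes be the nontrivial parities of $d$ fair bits. They are pairwise independent, so linear control variates built from other systems gain nothing. Yet $H(P)=\log(k+1)$, and Corollary~\ref{cor:nocode} replaces $k$ by $O(\log k\log\log k)$ without being told the structure.

\paragraph{Inventory problem.} The outcome vector is a function of the random inputs, so its entropy is at most theirs. In the inventory example of \citet{KAKZ26}, a replication is driven by twelve Poisson demands with mean 25. An integer-valued variable with variance $v$ has entropy at most $\frac12\log(2\pi e(v+1/12))$ \citep{CT06}, so $H(P)<37$. By Corollary~\ref{cor:nocode}, the limit superior of $\epsilon^2\,\E_P[\OBS]$ is at most a constant times $\log(ks/\alpha)$, for any number $k$ of policies and $s$ of constraints.

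\section{Conclusion}
\label{sec:conclusion}

CRN can remove most of the cost of feasibility determination, provided that the procedure chooses within each replication which systems to run. If the outcome vector can be described in $x$ nats on average, the leading cost is that of $x\log(e+\min\{x,\log(k/x)\})$ independent systems. At high confidence this is best possible, and validity never depends on the description being good.

Our optimality result is a worst case over laws of a given entropy, and particular laws can be cheaper. For fixed $\alpha$ and procedures that do not split the error equally among systems, the upper and lower bounds differ by a factor of order $\log k$. We have not optimized the constants, which are large, or the dependence on $h_0$ and on the support size in Corollary~\ref{cor:nocode}.

\begin{thebibliography}{99}
\footnotesize
\bibitem[Andrad\'ottir and Kim(2010)]{AK10} Andrad\'ottir, S. and Kim, S.-H. (2010). Fully sequential procedures for comparing constrained systems via simulation. \emph{Naval Research Logistics}, 57.
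\bibitem[Angluin(1988)]{Ang88} Angluin, D. (1988). Queries and concept learning. \emph{Machine Learning}, 2.
\bibitem[Batur and Kim(2010)]{BK10} Batur, D. and Kim, S.-H. (2010). Finding feasible systems in the presence of constraints on multiple performance measures. \emph{ACM Transactions on Modeling and Computer Simulation}, 20.
\bibitem[Chipperfield and Steel(2009)]{CS09} Chipperfield, J.~O. and Steel, D.~G. (2009). Design and estimation for split questionnaire surveys. \emph{Journal of Official Statistics}, 25.
\bibitem[Cover and Thomas(2006)]{CT06} Cover, T.~M. and Thomas, J.~A. (2006). \emph{Elements of Information Theory}, 2nd edition. Wiley.
\bibitem[Freund and Schapire(1997)]{FS97} Freund, Y. and Schapire, R.~E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55.
\bibitem[Fu et al.(2007)]{FHCX07} Fu, M.~C., Hu, J.-Q., Chen, C.-H., and Xiong, X. (2007). Simulation allocation for determining the best design in the presence of correlated sampling. \emph{INFORMS Journal on Computing}, 19.
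\bibitem[Heged\"us(1995)]{Heg95} Heged\"us, T. (1995). Generalized teaching dimensions and the query complexity of learning. In \emph{Conference on Computational Learning Theory}.
\bibitem[Heinrich(2001)]{Hei01} Heinrich, S. (2001). Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}. Springer.
\bibitem[Joffe(1974)]{Jof74} Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. \emph{Annals of Probability}, 2.
\bibitem[Kaufmann et al.(2016)]{KCG16} Kaufmann, E., Capp\'e, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. \emph{Journal of Machine Learning Research}, 17.
\bibitem[Kim et al.(2026)]{KAKZ26} Kim, T., Andrad\'ottir, S., Kim, S.-H., and Zhou, Y. (2026). Feasibility determination for subjective probability constraints. arXiv:2605.27237.
\bibitem[Littlestone and Warmuth(1994)]{LW94} Littlestone, N. and Warmuth, M.~K. (1994). The weighted majority algorithm. \emph{Information and Computation}, 108.
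\bibitem[Locatelli et al.(2016)]{LGC16} Locatelli, A., Gutzeit, M., and Carpentier, A. (2016). An optimal algorithm for the thresholding bandit problem. In \emph{International Conference on Machine Learning}.
\bibitem[McLeish(2011)]{McL11} McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods and Applications}, 17.
\bibitem[Nelson and Matejcik(1995)]{NM95} Nelson, B.~L. and Matejcik, F.~J. (1995). Using common random numbers for indifference-zone selection and multiple comparisons in simulation. \emph{Management Science}, 41.
\bibitem[Neu and Bart\'ok(2013)]{NB13} Neu, G. and Bart\'ok, G. (2013). An efficient algorithm for learning with semi-bandit feedback. In \emph{Algorithmic Learning Theory}.
\bibitem[Raghavendra and Tan(2012)]{RT12} Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{ACM--SIAM Symposium on Discrete Algorithms}.
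\bibitem[Rhee and Glynn(2015)]{RG15} Rhee, C.-H. and Glynn, P.~W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63.
\bibitem[Saad et al.(2023)]{SBV23} Saad, E.~M., Blanchard, G., and Verzelen, N. (2023). Covariance adaptive best arm identification. arXiv:2306.02630.
\bibitem[Schaden and Ullmann(2020)]{SU20} Schaden, D. and Ullmann, E. (2020). On multilevel best linear unbiased estimators. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 8.
\bibitem[Talagrand(1996)]{Tal96} Talagrand, M. (1996). How much are increasing sets positively correlated? \emph{Combinatorica}, 16.
\bibitem[Zhou et al.(2022)]{ZAKP22} Zhou, Y., Andrad\'ottir, S., Kim, S.-H., and Park, C. (2022). Finding feasible systems for subjective constraints using recycled observations. \emph{INFORMS Journal on Computing}, 34.
\end{thebibliography}

\end{document}
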